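\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cR}{{\cal R}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\sC}{{\mathscr C}}
\newcommand{\sG}{{\mathscr G}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\var}{\mathrm{var}}
\renewcommand{\kappa}{\varkappa}
\newcommand{\pr}{\par\noindent{\bf Proof:~}}
\newcommand{\epr}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{A short proof of the risk bound for estimation of\\ service time distribution in the $M/G/\infty$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldenshluger (2015) bounded the maximal risk of an estimator of the service time distribution in the $M/G/\infty$ queue, based on equally spaced observations of the queue length. We give a short self--contained proof of this bound. Instead of computing the joint Laplace transform and the mixed fourth moments of the queue length, we look at the effect of one additional customer on an empirical covariance. This requires only the covariance function of the queue. We also show that the original statement needs a correction when the sampling interval is much longer than the service times, and we find the exact order of the correcting factor. Finally, we give a short proof of the accompanying lower bound for Gaussian processes and remove its restrictions on the sampling interval.
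\end{abstract}

\noindent{\bf Short Title:} Risk bound in the $M/G/\infty$ queue

\noindent{\bf Keywords:} $M/G/\infty$ queue, empirical covariance, Poincar\'e inequality, minimax risk

\noindent{\bf AMS Subject Classification:} 62G05, 60K25, 62M09

\section{Introduction}

In the $M/G/\infty$ queue, customers enter according to a Poisson process of rate $\lambda$, stay for independent times with distribution $G$, and leave. An observer who can only count the customers present sees no individual service time. The counts nevertheless determine $G$, because their covariance function $R$ satisfies $R'=-\lambda(1-G)$; see Bene\v{s} (1957).

Estimation of $G$ from incomplete data goes back to Brown (1970), who used unmatched arrival and departure epochs. Pickands \& Stine (1997) and Bingham \& Pitts (1999) used the covariance structure of the counts. Goldenshluger (2015), referred to below as [G], estimated $G(x_0)$ by applying a differentiating filter to the empirical covariances. The main result, Theorem~1 of [G], bounds the risk by a multiple of $T^{-\beta/(2\beta+2)}$, where $T$ is the observation horizon and $\beta$ is the smoothness of $G$ near $x_0$. Theorem~4 of [G] gives a lower bound of the same order in a related Gaussian problem. The journal version is Goldenshluger (2016); all our references and comments concern the preprint. Arrival--departure data were studied further by Goldenshluger (2018), and non--stationary input by Goldenshluger \& Koops (2019).

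The difficult step in the upper bound is to control the error of an empirical covariance. In [G] the joint Laplace transform of the observations is found by recursion, it is differentiated four times, and the mean squared error is expanded in double, triple and quadruple sums of mixed moments. We know of no other proof of the theorem. Fourth moments or cumulants are also the usual tool for empirical covariances of related processes; see Cohen \& Lindner (2013) and Veraart (2023).

Our proof avoids this computation. By the Poincar\'e inequality for Poisson variables, the variance of a statistic is controlled by its change when one customer is added. An empirical covariance is quadratic in the data, so the change is affine in the data, and its mean square involves second moments only. Moreover, a customer contributes $0$ or $1$ to each count, so the sum over all possible customers is again expressed through $R$. The inequality is classical [Chen (1985), Wu (2000), Last \& Penrose (2011)], and the case we need is proved here in a few lines. The estimator and the treatment of its bias by Taylor's formula are those of [G].

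Theorem~\ref{th:upper} below has the same assumptions, estimator and window width as Theorem~1 of [G]. Its bound contains one more factor, $(1+\delta/\sqrt K)^{1/2}$, where $\delta$ is the sampling interval and $K$ bounds the second moment of $G$. For $\delta\le\sqrt K$, which the assumptions force when $T$ is large, the factor is absorbed by the constant. For unrestricted $\delta$ the statement without this factor is false (Proposition~\ref{prop:sharp}).

We also reprove Theorem~4 of [G]. From [G] we keep the idea of modulating a compactly supported covariance function at a high frequency. We replace the analysis of Toeplitz matrices and aliased spectra by a periodic extension, which is a continuous--time form of the circulant embedding used for lower bounds by Cai, Ren \& Zhou (2013) and Romero \& Speckbacher (2021). The resulting bound on the Kullback--Leibler divergence involves neither the frequency nor $\delta$.

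Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:queue} states two facts about the queue length. The upper bound is in Section~\ref{sec:estimator} and the Gaussian lower bound is in Section~\ref{sec:gauss}. Section~\ref{sec:proofs} contains all proofs; no result of [G] is used there.

\section{Problem formulation}\label{sec:problem}

The arrival epochs $\{\tau_j\}$ form a Poisson process on $\bR$ of known rate $\lambda$. The service times $\{\sigma_j\}$ are positive, independent of each other and of the arrivals, and have distribution function $G$ with finite mean. The queue length is
\[
X(t)=\sum_{j}{\bf 1}(\tau_j\le t<\tau_j+\sigma_j).
\]
The data are $X^n=(X_1,\ldots,X_n)$, where $X_i=X(i\delta)$, and we put $T=n\delta$. For a point $x_0>0$ and a class $\sG$ of distribution functions, the maximal risk of an estimator $\hat G(x_0)$ is
\[
\cR_{x_0}[\hat G;\sG]=\sup_{G\in\sG}\big[\rE_G|\hat G(x_0)-G(x_0)|^2\big]^{1/2}.
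\]
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.

\section{Queue--length process}\label{sec:queue}

Put
\begin{equation}\label{eq:R}
R(t)=\lambda\int_{|t|}^\infty[1-G(x)]\,\rd x,\qquad R_k=R(k\delta),\qquad \rho=R(0)=\lambda\rE_G[\sigma].
\end{equation}
The {\em pattern} of a customer is the vector $z\in\{0,1\}^n$ with $z_i=1$ if and only if the customer is present at time $i\delta$. For $z\ne0$ let $\xi_z$ be the number of customers with pattern $z$, and let $\nu_z=\rE_G[\xi_z]$. Then
\[
X^n=\sum_z\xi_z\,z;
\]
here and below the sum is over the finitely many non--zero patterns.

\begin{proposition}\label{prop:patterns}
The $\xi_z$ are independent Poisson variables, and for $1\le i,j\le n$
\begin{equation}\label{eq:second}
\rE_G[X_i]=\sum_z\nu_zz_i=\rho,\qquad {\rm cov}_G(X_i,X_j)=\sum_z\nu_zz_iz_j=R_{j-i}.
\end{equation}
\end{proposition}

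\begin{proposition}\label{prop:poincare}
For every polynomial $F$ on $\bR^n$ of degree at most two,
\begin{equation}\label{eq:poincare}
\var_G[F(X^n)]\le\sum_z\nu_z\,\rE_G\big|F(X^n+z)-F(X^n)\big|^2 .
\end{equation}
\end{proposition}

\begin{remark}\rm
Neither statement is new. The first is the multivariate Poisson description of $X^n$; see Lindley (1956). The second is a special case of the Poincar\'e inequality, which holds for all square integrable functionals of a Poisson process [Last \& Penrose (2011, Theorem~1.2)].
\end{remark}

\section{Estimation of service time distribution}\label{sec:estimator}

\subsection{Estimator construction}

We recall the estimator of [G]. For $0\le k<n$ let
\[
\hat\rho_k=\frac1{n-k}\sum_{i=1}^{n-k}X_i,\qquad
\hat R_k=\frac1{n-k}\sum_{i=1}^{n-k}(X_i-\hat\rho_k)(X_{i+k}-\hat\rho_k).
\]
Fix an integer $\ell\ge1$ and a window width $0<h\le x_0$; larger widths do not occur in the theorem. The window is $[x_0-h,x_0+h]$, moved to the left if it extends beyond the largest available lag:
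\[
D=[b-2h,b],\qquad b=(x_0+h)\wedge(T-\delta),\qquad M=\{k\in\{1,\ldots,n\}:k\delta\in D\}.
\]
Let $(a_k)_{k\in M}$ be the vector of least Euclidean norm such that
\begin{equation}\label{eq:reproduce}
\sum_{k\in M}a_k\,p(k\delta)=p'(x_0)\quad\text{for all polynomials $p$ of degree at most $\ell$}.
\end{equation}
At a continuity point of $G$ we have $G(x_0)=1+R'(x_0)/\lambda$, and the estimator is
\[
\hat G_h(x_0)=1+\frac1\lambda\sum_{k\in M}a_k\hat R_k .
\]

\subsection{Upper bound on the maximal risk}

As in [G], $\lfloor\beta\rfloor$ denotes the largest integer strictly smaller than $\beta$.

\begin{definition}
Let $\beta,L,K>0$, and let $I$ be a closed interval. The class $\sG_\beta(L,I,K)$ consists of the service time distributions $G$ with $\rE_G[\sigma^2]\le K$ that have $\lfloor\beta\rfloor$ continuous derivatives on $I$ and satisfy
\[
|G^{(\lfloor\beta\rfloor)}(x)-G^{(\lfloor\beta\rfloor)}(y)|\le L|x-y|^{\beta-\lfloor\beta\rfloor},\qquad x,y\in I.
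\]
\end{definition}

\begin{theorem}\label{th:upper}
Let $I=[x_0-d,x_0+d]\subset[0,(1-\kappa)T]$ with $\kappa\in(0,1)$, and let $\ell\ge\lfloor\beta\rfloor+1$. Put
\[
Q=\frac{K(\sqrt K\vee1)}{\kappa T}\Big(1+\frac1\lambda\Big),\qquad h_*=(Q/L^2)^{1/(2\beta+2)},
\]
and assume that
\begin{equation}\label{eq:range}
\tfrac12(\ell+2)\delta\le h_*\le d .
\end{equation}
Then, with a constant $C$ that depends only on $\ell$,
\begin{equation}\label{eq:upper}
\cR_{x_0}[\hat G_{h_*};\sG_\beta(L,I,K)]\le C\Big(1+\frac{\delta}{\sqrt K}\Big)^{1/2}L^{1/(\beta+1)}Q^{\beta/(2\beta+2)}.
\end{equation}
\end{theorem}

The factor containing $\delta$ cannot be replaced by a function of $\delta/\sqrt K$ of smaller order.

\begin{proposition}\label{prop:sharp}
Let $\beta>0$, $\ell\ge\lfloor\beta\rfloor+1$, $\delta=1$ and $0<K<1$. The remaining parameters can be chosen so that the assumptions of Theorem~\ref{th:upper} hold and
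\[
\cR_{x_0}[\hat G_{h_*};\sG_\beta(L,I,K)]\ge c\Big(\frac{\delta}{\sqrt K}\Big)^{1/2}L^{1/(\beta+1)}Q^{\beta/(2\beta+2)},
\]
where $c>0$ depends only on $\ell$.
\end{proposition}

\begin{remark}\rm\mbox{}
\begin{itemize}
\item[(i)] Condition (\ref{eq:range}) is the two--sided condition on $T$ in Theorem~1 of [G], rewritten in terms of $h_*$. That theorem asserts (\ref{eq:upper}) without the factor $(1+\delta/\sqrt K)^{1/2}$, so we recover it exactly whenever $\delta\le\sqrt K$. By (\ref{eq:range}) this is the case as soon as $h_*\le\sqrt K$, that is, for all
$T\ge(\sqrt K\vee1)(1+1/\lambda)/(\kappa L^2K^\beta)$.
\item[(ii)] Letting $K\to0$ in Proposition~\ref{prop:sharp} shows that the assertion without the factor fails in general. The discrepancy comes from Lemma~2 of [G], where the sum of correlations omits lag zero. If all service times are shorter than $\delta$, that sum vanishes, although $\hat R_k$ is random.
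\end{itemize}
\end{remark}

\section{Estimation of covariance function derivative}\label{sec:gauss}

In this section $X$ is a centered stationary Gaussian process with covariance function $\gamma$. It is observed at times $\delta,2\delta,\ldots,n\delta=T$, and the quantity to be estimated is $\gamma'(x_0)$. The minimax risk over a class $\sC$ is
\[
\cR^*_{x_0}[\sC]=\inf_{\hat\theta}\sup_{\gamma\in\sC}\big[\rE_\gamma|\hat\theta(X^n)-\gamma'(x_0)|^2\big]^{1/2}.
\]

\begin{definition}
The class $\sC_\beta(L,I,K)$ consists of the covariance functions $\gamma$ with $\int_\bR|\gamma(t)|\,\rd t\le K$ that have $r=\lfloor\beta\rfloor+1$ continuous derivatives on $I$ and satisfy
\[
|\gamma^{(r)}(x)-\gamma^{(r)}(y)|\le L|x-y|^{\beta+1-r},\qquad x,y\in I.
\]
\end{definition}

\begin{theorem}\label{th:lower}
Let $I=[x_0-d,x_0+d]\subset(0,\infty)$. For any choice of the sampling interval $\delta=\delta(T)$,
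\[
\liminf_{T\to\infty}\Big\{L^{-1/(\beta+1)}T^{\beta/(2\beta+2)}\,\cR^*_{x_0}[\sC_\beta(L,I,K)]\Big\}\ge\frac16\Big(\frac{K}{4\sqrt{x_0}}\Big)^{\beta/(\beta+1)}.
\]
\end{theorem}

\begin{remark}\rm\mbox{}
\begin{itemize}
\item[(i)] Theorem~4 of [G] gives this bound with an unspecified constant, under the conditions $C_1\delta^{-2}\le T$ and $L^2T\le C_2\delta^{-2\beta-2}$. Whether the first condition can be relaxed was left unresolved there.
\item[(ii)] We draw no conclusion about optimality for the queue. Under additional assumptions, which include $n\delta^3\to0$, Sauri \& Veraart (2022) prove asymptotic normality at the rate $\sqrt T$ for a difference quotient of empirical covariances. Their setting, trawl processes, includes the $M/G/\infty$ queue.
\end{itemize}
\end{remark}

\section{Proofs}\label{sec:proofs}

The subscript $G$ is omitted from now on.

\subsection{Proof of Proposition~\ref{prop:patterns}}

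By the marking theorem [Kingman (1993, Section~5.2)], the points $(\tau_j,\sigma_j)$ form a Poisson process with intensity $\lambda\,\rd t\,G(\rd x)$. The $\xi_z$ count its points in disjoint sets, so they are independent and Poisson. For $i\le j$, the sum $\sum_z\nu_zz_iz_j$ is the expected number of customers present at both $i\delta$ and $j\delta$. This number is $\lambda\int_{-\infty}^{i\delta}[1-G(j\delta-t)]\,\rd t=R_{j-i}$. Since $z_i^2=z_i$ and $\var[\xi_z]=\nu_z$, (\ref{eq:second}) follows.
\epr

\subsection{Proof of Proposition~\ref{prop:poincare}}

Let $W_z=\xi_z-\nu_z$. The Poisson moments $\rE W_z^2=\rE W_z^3=\nu_z$ and $\rE W_z^4=\nu_z+3\nu_z^2$ show that $W_z$ and $W_z^2-\xi_z$ are centered and uncorrelated, with variances $\nu_z$ and $2\nu_z^2$. Write $F(X^n)$, as a polynomial in the $\xi_z$, in the form
\[
F(X^n)=c+\sum_zc_zW_z+\sum_{z,y}c_{zy}\big[W_zW_y-{\bf 1}(z=y)\xi_z\big],\qquad c_{zy}=c_{yz}.
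\]
By independence its variance is $\sum_zc_z^2\nu_z+2\sum_{z,y}c_{zy}^2\nu_z\nu_y$. Increasing $\xi_z$ by one changes $F(X^n)$ by $c_z+2\sum_yc_{zy}W_y$. Hence the right hand side of (\ref{eq:poincare}) is $\sum_zc_z^2\nu_z+4\sum_{z,y}c_{zy}^2\nu_z\nu_y$.
\epr

\subsection{Proof of Theorem~\ref{th:upper}}

The first lemma is the main step.

\begin{lemma}\label{lem:cov}
Let $S=\sum_{j\in\bZ}R_j$. For $0\le k<n$,
\[
\rE|\hat R_k-R_k|^2\le\frac{(5\rho+1)S}{n-k}.
\]
\end{lemma}
\pr
Put $m=n-k$, $U=(X_i-\rho)_{i=1}^m$ and $V=(X_{i+k}-\rho)_{i=1}^m$. Let $\Pi$ be the orthogonal projection of $\bR^m$ that subtracts from a vector the mean of its coordinates. The coordinates $X_i-\hat\rho_k$ of $\Pi U$ sum to zero, so
\[
m\hat R_k=\langle\Pi U,V\rangle .
\]
Let $B=\sum_{i,j=1}^mR_{j+k-i}$, and note that $0\le B\le mS$ and $B\le m^2\rho$. By (\ref{eq:second}), $\rE\hat R_k=R_k-B/m^2$. Thus the squared bias is at most $\rho S/m$.

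An additional customer with pattern $z$ adds $u=(z_i)_{i=1}^m$ to $U$ and $v=(z_{i+k})_{i=1}^m$ to $V$. This changes $m\hat R_k$ by
\[
\Delta_z=\langle\Pi v,U\rangle+\langle\Pi u,V\rangle+\langle\Pi u,v\rangle .
\]
The first two terms are centered and the third is not random. The covariance matrices of $U$ and $V$ have non--negative entries and row sums at most $S$, so their eigenvalues are at most $S$. Therefore
\[
\rE\Delta_z^2\le2S\big(\|u\|^2+\|v\|^2\big)+\|u\|^2\|v\|^2 .
\]
Since $z_i^2=z_i$, (\ref{eq:second}) gives $\sum_z\nu_z\|u\|^2=\sum_z\nu_z\|v\|^2=m\rho$ and $\sum_z\nu_z\|u\|^2\|v\|^2=B$. By (\ref{eq:poincare}),
\[
\var[\hat R_k]\le\frac{4m\rho S+B}{m^2}\le\frac{(4\rho+1)S}{m}.
\]
Adding the squared bias gives the result.
\epr

For the rest of this subsection $h=h_*$. The assumptions give $\delta\le h\le d\le x_0$ and $x_0+h\le(1-\kappa)T$. Hence $x_0+h-\delta<b\le x_0+h$, and
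\begin{equation}\label{eq:window}
x_0\in D\subset(-\delta,(1-\kappa)T].
\end{equation}
The next bound is standard [cf.\ Tsybakov (2009, Section~1.6)]; we include a proof for completeness.

\begin{lemma}\label{lem:weights}
The system (\ref{eq:reproduce}) is solvable, and $\sum_{k\in M}|a_k|\le C_0/h$, where $C_0$ depends only on $\ell$.
\end{lemma}
\pr
The set $M$ consists of consecutive integers; let $N$ be their number. By (\ref{eq:window}), $D$ contains at most $N+1$ multiples of $\delta$, so $(\ell+2)\delta\le2h<(N+2)\delta$. Hence $N\ge\ell+1$ and $N\delta\ge h$. Let $q\ge1$ be the integer part of $N/(\ell+1)$; then $N\le(2\ell+2)q$.

Split the first $q(\ell+1)$ elements of $M$ into $q$ arithmetic progressions of step $q$. Each gives $\ell+1$ nodes in $D$ with spacing $q\delta\ge h/(2\ell+2)$. The derivatives at $x_0$ of the Lagrange basis polynomials for these nodes, extended by zero to $M$, solve (\ref{eq:reproduce}). By the product rule they are bounded in absolute value by $\ell(2h)^{\ell-1}(q\delta)^{-\ell}\le c_\ell/h$, with $c_\ell$ depending only on $\ell$. These $q$ solutions have disjoint supports, so their average is a solution with entries bounded by $c_\ell/(qh)$. Since $a$ has the least norm,
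\[
\sum_{k\in M}|a_k|\le\sqrt N\,\|a\|\le\frac{Nc_\ell}{qh}\le\frac{(2\ell+2)c_\ell}{h}.
\]
\epr

We now prove the theorem. Let $G\in\sG_\beta(L,I,K)$ and $A=1+\delta/\sqrt K$. Note that $\rho\le\lambda\sqrt K$ and $Lh^{\beta+1}=\sqrt Q$.

\medskip
1$^0$. {\em Stochastic error.} Since $R$ is non--increasing on $[0,\infty)$,
\[
\delta S\le\delta\rho+2\int_0^\infty R(t)\,\rd t=\delta\rho+\lambda\rE[\sigma^2]\le\lambda KA .
\]
For $k\in M$ we have $(n-k)\delta\ge\kappa T$ by (\ref{eq:window}), and Lemma~\ref{lem:cov} gives
\begin{equation}\label{eq:stoch}
\rE|\hat R_k-R_k|^2\le\frac{(5\lambda\sqrt K+1)\lambda KA}{\kappa T}\le5\lambda^2AQ .
\end{equation}

2$^0$. {\em Approximation error.} We claim that some polynomial $p$ of degree at most $\ell$ satisfies
\begin{equation}\label{eq:approx}
p'(x_0)=R'(x_0),\qquad|R_k-p(k\delta)|\le3\lambda\sqrt{AQ},\quad k\in M .
\end{equation}
If $D=[x_0-h,x_0+h]$, take the Taylor polynomial of $R$ at $x_0$ of degree $\lfloor\beta\rfloor+1$. Since $D\subset I$ and $R'=-\lambda(1-G)$ on $I$, the remainder on $D$ is at most $\lambda Lh^{\beta+1}=\lambda\sqrt Q$.

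Otherwise $T-\delta<x_0+h\le(1-\kappa)T$, so $\kappa T<\delta$ and $AQ\ge K$. In this case take $p(t)=R'(x_0)(t-x_0)$. Markov's inequality gives $|R'(x_0)|\le\rho/x_0\le\rho/h$. Hence $|R_k-p(k\delta)|\le3\rho\le3\lambda\sqrt K$, and (\ref{eq:approx}) holds again.

\medskip
3$^0$. {\em Conclusion.} By (\ref{eq:reproduce}) and the equality in (\ref{eq:approx}),
\[
\hat G_h(x_0)-G(x_0)=\frac1\lambda\sum_{k\in M}a_k\big[\hat R_k-p(k\delta)\big].
\]
Minkowski's inequality, (\ref{eq:stoch}), (\ref{eq:approx}) and Lemma~\ref{lem:weights} bound the root mean square of this expression by $(\sqrt5+3)C_0\sqrt{AQ}/h$. As $\sqrt Q/h=L^{1/(\beta+1)}Q^{\beta/(2\beta+2)}$, this proves (\ref{eq:upper}).
\epr

\subsection{Proof of Proposition~\ref{prop:sharp}}

Take $\lambda=1$, $\kappa=\frac12$, $d=\ell+2$, $x_0=2d$ and $T=n=8d$, so that $Q=K/(2d)$. Choose $L$ so that $h_*=d$. Then the assumptions of Theorem~\ref{th:upper} hold, the weights $a_k$ depend only on $\ell$, and
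\[
L^{1/(\beta+1)}Q^{\beta/(2\beta+2)}=\sqrt Q/d\le\sqrt K .
\]
Let $G$ be the point mass at $\sqrt K<1$. Then $G=1$ on $I$, so $G\in\sG_\beta(L,I,K)$. The $X_i$ are independent Poisson variables with mean $\sqrt K$.

Let $j\le3d$ be the smallest lag with $a_j\ne0$. With probability at least $\sqrt Ke^{-n}$, we have $X_{j+1}=1$ and $X_i=0$ for all other $i$. On this event $\hat R_j=-(n-j)^{-2}$ and $\hat R_k=0$ for $k>j$, so the estimation error is at least $|a_j|n^{-2}$ in absolute value. The risk is therefore at least $cK^{1/4}=c(\delta/\sqrt K)^{1/2}\sqrt K$, where $c=|a_j|n^{-2}e^{-n/2}$.
\epr

\subsection{Proof of Theorem~\ref{th:lower}}

We write $\widehat g(\omega)=\int g(t)e^{-i\omega t}\rd t$. Let $T\ge4x_0$ and $\varepsilon=(16x_0T)^{-1/2}$, so that $4x_0\varepsilon\le\frac12$. Let $\Omega$ be the largest number not exceeding $[L/(\varepsilon K)]^{1/(\beta+1)}$ with $\sin(\Omega x_0)=1$. Then
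\begin{equation}\label{eq:Omega}
\Omega=(1+o(1))\,[L/(\varepsilon K)]^{1/(\beta+1)},\qquad T\to\infty,
\end{equation}
and we may assume that $\Omega>0$.

\medskip
1$^0$. {\em Two covariance functions.} Let $\zeta$ be the even triangular function with support $[-(x_0-d),x_0-d]$ and integral $K/2$. Its transform is non--negative and $O(\omega^{-2})$. Let $w={\bf 1}_{[-2x_0,2x_0]}$, so that $\widehat w$ is real and $\varepsilon|\widehat w|\le\frac12$. For $s\in\{0,\varepsilon\}$ put
\[
g_s=\zeta+s\,(\zeta*w),\qquad\gamma_s(t)=g_s(t)\cos(\Omega t).
\]
Since $\widehat g_s=\widehat\zeta\,(1+s\widehat w)\ge0$, both $g_s$ and $\gamma_s$ are covariance functions. Also $\int|\gamma_s|\le\frac K2(1+4x_0s)\le K$. On $I$ we have $\zeta=0$ and $\zeta*w=K/2$, so
\[
\gamma_s(t)=\tfrac12sK\cos(\Omega t),\qquad t\in I .
\]
Consequently, for $x,y\in I$,
\[
|\gamma_s^{(r)}(x)-\gamma_s^{(r)}(y)|\le\tfrac12\varepsilon K\Omega^r\min\{2,\Omega|x-y|\}\le\varepsilon K\Omega^{\beta+1}|x-y|^{\beta+1-r}\le L|x-y|^{\beta+1-r}.
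\]
Thus $\gamma_0,\gamma_\varepsilon\in\sC_\beta(L,I,K)$, and $\Delta:=|\gamma_\varepsilon'(x_0)-\gamma_0'(x_0)|=\frac12\varepsilon K\Omega$.

\medskip
2$^0$. {\em The Kullback--Leibler divergence.} Put $\omega_j=\pi j/T$, $p_j=\widehat\zeta(\omega_j)/(2T)$ and $w_j=\widehat w(\omega_j)$. The continuous function $g_s$ is supported in $(-T,T)$, and its Fourier coefficients $p_j(1+sw_j)$ on this interval are summable. Multiplying its Fourier series by $e^{i\Omega t}$ and taking real parts, we get
\[
\gamma_s(t)=\sum_{j\in\bZ}p_j(1+sw_j)\cos\big((\omega_j+\Omega)t\big),\qquad|t|\le T .
\]
Hence on $[0,T]$ the Gaussian process with covariance $\gamma_s$ can be realized as
\[
X(t)=\sum_{j\in\bZ}\sqrt{p_j}\,\big[\eta_j\cos\big((\omega_j+\Omega)t\big)+\eta_j'\sin\big((\omega_j+\Omega)t\big)\big],
\]
with independent $\eta_j,\eta_j'\sim{\cal N}(0,1+sw_j)$. For each $t$ the series converges almost surely and in mean square. The map from $(\eta_j,\eta_j')_{j\in\bZ}$ to $X^n$ does not depend on $s$, and a measurable map cannot increase the Kullback--Leibler divergence. So the laws $\rP_s$ of $X^n$ satisfy
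\[
{\cal K}(\rP_\varepsilon\,\|\,\rP_0)\le\sum_j\big[\varepsilon w_j-\log(1+\varepsilon w_j)\big]\le\varepsilon^2\sum_jw_j^2=8x_0T\varepsilon^2=\tfrac12 .
\]
Here we used $x-\log(1+x)\le x^2$ for $|x|\le\frac12$, and Parseval's identity for $w$ on $[-T,T]$.

\medskip
3$^0$. {\em Conclusion.} We finish by the usual two--point argument [Tsybakov (2009, Chapter~2)]. By Pinsker's inequality the total variation distance between $\rP_0$ and $\rP_\varepsilon$ is at most $({\cal K}/2)^{1/2}\le\frac12$. Hence the measure $\rP_0\wedge\rP_\varepsilon$ has mass at least $\frac12$. Every estimator satisfies
\[
|\hat\theta-\gamma_0'(x_0)|^2+|\hat\theta-\gamma_\varepsilon'(x_0)|^2\ge\Delta^2/2 .
\]
Integrating against $\rP_0\wedge\rP_\varepsilon$ shows that one of its two mean squared errors is at least $\Delta^2/8$. Therefore $\cR^*_{x_0}[\sC_\beta(L,I,K)]\ge\Delta/3=\varepsilon K\Omega/6$, and the theorem follows from (\ref{eq:Omega}).
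\epr

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bene\v{s}, V. E. (1957). Fluctuations of telephone traffic. {\em Bell System Tech. J.} {\bf 36}, 965--973.
\item Bingham, N. H. \& Pitts, S. M. (1999). Non--parametric estimation for the $M/G/\infty$ queue. {\em Ann. Inst. Statist. Math.} {\bf 51}, 71--97.
\item Brown, M. (1970). An $M/G/\infty$ estimation problem. {\em Ann. Math. Statist.} {\bf 41}, 651--654.
\item Cai, T. T., Ren, Z. \& Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. {\em Probab. Theory Related Fields} {\bf 156}, 101--143.
\item Chen, L. H. Y. (1985). Poincar\'e--type inequalities via stochastic integrals. {\em Z. Wahrsch. Verw. Gebiete} {\bf 69}, 251--277.
\item Cohen, S. \& Lindner, A. (2013). A central limit theorem for the sample autocorrelations of a L\'evy driven continuous time moving average process. {\em J. Statist. Plann. Inference} {\bf 143}, 1295--1306.
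\item Goldenshluger, A. (2015) [G]. Nonparametric estimation of service time distribution in the $M/G/\infty$ queue and related estimation problems. arXiv:1508.00076.
\item Goldenshluger, A. (2016). Nonparametric estimation of the service time distribution in the $M/G/\infty$ queue. {\em Adv. in Appl. Probab.} {\bf 48}, 1117--1138.
\item Goldenshluger, A. (2018). The $M/G/\infty$ estimation problem revisited. {\em Bernoulli} {\bf 24}, 2531--2568.
\item Goldenshluger, A. \& Koops, D. T. (2019). Nonparametric estimation of service time characteristics in infinite--server queues with nonstationary Poisson input. {\em Stochastic Systems} {\bf 9}, 183--207.
\item Kingman, J. F. C. (1993). {\em Poisson Processes}. Oxford University Press.
\item Last, G. \& Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. {\em Probab. Theory Related Fields} {\bf 150}, 663--690.
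\item Lindley, D. V. (1956). The estimation of velocity distributions from counts. {\em Proc. Internat. Congress of Mathematicians (Amsterdam, 1954)}, Vol.~III, 427--444.
\item Pickands, J. \& Stine, R. A. (1997). Estimation for an $M/G/\infty$ queue with incomplete information. {\em Biometrika} {\bf 84}, 295--308.
\item Romero, J. L. \& Speckbacher, M. (2021). Spectral--norm risk rates for multi--taper estimation of Gaussian processes. arXiv:2110.06625.
\item Sauri, O. \& Veraart, A. E. D. (2022). Nonparametric estimation of trawl processes: theory and applications. arXiv:2209.05894.
\item Tsybakov, A. B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.
\item Veraart, A. E. D. (2023). Periodic trawl processes: simulation, statistical inference and applications in energy markets. arXiv:2303.04121.
\item Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. {\em Probab. Theory Related Fields} {\bf 118}, 427--438.
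\end{list}

\end{document}
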